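# The number of readout neurons sets the optimal distance to the edge of chaos in infinitely wide, weakly driven random recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The gain $g$ that maximizes the memory capacity of a nonlinear echo state network is determined as a function of the number $K$ of readout neurons. We consider Gaussian recurrent weights, an odd sigmoid activation with a nonzero cubic term, and a common white Gaussian input of strength $s$. The network size tends to infinity first, and then $s\to0$ with $g$ bounded and $K$ at most polynomial in $1/s$. For $K$ of order $s^{-a}$, we prove that the optimum lies below $g=1$ if $a<1$, between $g=1$ and the edge of chaos if $1<a\le4/3$, and asymptotically at the edge if $a>4/3$. In the last two cases, its relative position is an explicit increasing function of $Ks^{4/3}$. The proof represents the response of the network by a branching process whose critical point is the edge of chaos.

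## I. Introduction

In reservoir computing, a fixed recurrent network is driven by a signal and only a linear readout of its neurons is trained [1,2]. A standard measure of such a network is its memory capacity, which counts the past inputs that the readout can recover [3,4]. The main parameter to be chosen is the gain $g$ of the recurrent weights.

The literature offers three choices. The original prescription keeps $g$ below one [1]. Studies of computation near criticality favor the edge of chaos $g_*$ [5,6], which input moves above one [7,8]. Haruna and Nakajima [9] found by mean-field theory that the network contribution to memory peaks in the window $1<g<g_*$, well before the edge. Schuecker et al. [10] obtained a similar result in continuous time. The calculation in [9] neglects correlations between readout neurons, so that $K$ neurons hold $K$ times the memory of one and the optimum is independent of $K$. A common input, however, correlates the neurons even in an infinite network. It is therefore natural to ask whether the optimum stays before the edge when more neurons are read.

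Analytical results are available for linear networks [11] and for the signal-to-noise ratio at vanishing input [12]. The closest work is that of Takasu and Aoyagi [13], who showed by a cavity calculation that correlations make the capacity sublinear in $K$. They expand in weak correlations, with $K$ of order $\sqrt N$ and $s^2$ of order $1/\sqrt N$ in a noisy network of size $N$, and their series converges only below a threshold in $K$. The picture of a nonlinear network as a linear one with additional noise has been derived by cavity methods for independently driven neurons; see [14] and references therein. To our knowledge, the dependence of the optimal gain on $K$ has not been determined.

In this paper, we determine it for the model of [9], taking $N\to\infty$ first and then $s\to0$, with bounded $g$ and polynomially bounded $K$. Each of the three choices above turns out to be optimal for some range of $K$. The optimum crosses the window of [9] along an explicit curve when $K$ is of order $s^{-4/3}$. The main tool is a signed, random-environment version of the correspondence between compositional kernels and branching processes due to Liang and Tran-Bach [15].

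## II. Results

### A. Echo State Networks

We consider $N$ neurons obeying

$$x_i(t+1)=f\Big(\sum_{j=1}^Nw_{ij}x_j(t)+u_is(t)\Big).\tag{1}$$

The weights $w_{ij}\sim N(0,g^2/N)$, the signs $u_i=\pm1$, and the inputs $s(t)\sim N(0,s^2)$ are independent. The function $f$ is odd, has four bounded continuous derivatives, and is concave on $[0,\infty)$. We assume $|f|\le1$, $f'>0$, $f'(0)=1$, and $b:=-f'''(0)>0$. Examples are $\operatorname{erf}(\sqrt\pi a/2)$, used in [9], with $b=\pi/2$, and $\tanh a$, with $b=2$.

The network starts from zero at time $-T$, and $K$ neurons are read at time $1$. We index inputs by their lag, $\xi_n=s(-n)/s$ for $0\le n\le T$. We fix arbitrary constants $G>1$ and $D>0$. After the limit $N\to\infty$, we let $s\to0$ subject to

$$0<g\le G,\qquad 1\le K\le s^{-D},\qquad T\ge s^{-3}.\tag{2}$$

Positive constants $c,C$ do not depend on $s,g,K,T$. We write $X\sim Y$ if $X/Y\to1$, and $X\asymp Y$ if $c\le X/Y\le C$. With $\ell=\log(1/s)$, both $X\prec Y$ and $X=O_\prec(Y)$ mean $|X|\le C\ell^CY$. A quantity is *negligible* if it is smaller than every power of $s$.

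For a standard Gaussian $Z$, put $f_v(a)=\mathrm Ef(a+\sqrt vZ)$ and $F(v,a)=\mathrm Ef(a+\sqrt vZ)^2$. The function $F(v,0)$ increases and $F(v,0)/v$ decreases. Hence

$$Q=g^2F(Q,0)+s^2\tag{3}$$

has a unique positive solution, the mean-field variance called $\Sigma^2$ in [9]. Define

$$p=\frac{s^2}Q,\qquad q=1-\frac{Qf_Q'(0)^2}{F(Q,0)},\qquad\delta=p+q.\tag{4}$$

Here $p$ is the fraction of the variance supplied by fresh input in one step, and $q$ is the fraction made nonlinear in one step. The memory decay factor of [9] is $r=g^2f_Q'(0)^2=(1-p)(1-q)$.

We have $q\asymp Q^2$ and $1-p\le g^2\le1-p+CQ$. As $Q\to0$ (Appendix A),

$$q\sim b^2Q^2/6,\qquad g^2=(1-p)\big(1+bQ+o(Q)\big).\tag{5}$$

In particular, $g^2\ge1-s^a$ implies $p\le Cs^a$ for $0<a\le1$.

For $g\ge1$ and $Q\to0$, the large-$N$ Lyapunov exponent is (Appendix A)

$$\lambda=q-p/2+o(\delta).\tag{6}$$

The edge of chaos is therefore at $g_*^2-1\sim\varepsilon_*$, where $\delta\sim\delta_*$, with

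$$\varepsilon_*=(3bs^2)^{1/3},\qquad\delta_*=\varepsilon_*^2/2.\tag{7}$$

We parametrize the gain by $\theta=bQ/\varepsilon_*$. Then $p=2\delta_*/(3\theta)$ and $q\asymp\delta_*\theta^2$. As $Q\to0$,

$$\frac qp\sim\frac{\theta^3}2,\qquad\frac\delta{\delta_*}\sim\Delta(\theta):=\frac{2+\theta^3}{3\theta}.\tag{8}$$

If $s\ll Q\ll1$, then $g^2-1\sim\theta\varepsilon_*$. Thus $\theta\in(0,1)$ is the relative position in the window $1<g^2<g_*^2$.

### B. Memory Capacity

Let $\langle\cdots\rangle$ be the average over inputs, let $\|X\|^2=\langle X^2\rangle$, and let $\mathbf E$ be the average over networks. Write $x_i=x_i(1)$, and let $P$ project onto the span of $x_1,\dots,x_K$. The memory capacity is

$$M=\sum_{n\ge0}\|P\xi_n\|^2=\operatorname{tr}A(A+B)^{-1},\tag{9}$$

where $A_{ij}=\sum_n\langle x_i\xi_n\rangle\langle x_j\xi_n\rangle$ and $(A+B)_{ij}=\langle x_ix_j\rangle$. The matrices $A$ and $B$ are the Gram matrices of the linear and nonlinear parts of the responses. We study $\mathcal M(g)=\lim_{N\to\infty}\mathbf E[M]$.

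Changing the signs of neurons reduces the model to $u_i=1$. We use the following consequence of Theorem 5.4 of [16]. On any finite set of input sequences, the empirical law of the $N$ responses converges almost surely to the law of $x=f(h+s\xi_0)$. Here $h$ is a centered Gaussian process indexed by input sequences, whose covariance $\Phi_0$ is the recurrent kernel [17]. By Mehler's formula, this kernel is given by $\Phi_T=0$ and

$$\Phi_{n-1}(\xi,\xi')=g^2\sum_{k\ge0}\frac{f^{(k)}_{v_n}(s\xi_n)\,f^{(k)}_{v_n'}(s\xi_n')}{k!}\,\Phi_n(\xi,\xi')^k.\tag{10}$$

The variances $v_n=\Phi_n(\xi,\xi)$ satisfy $v_{n-1}=g^2F(v_n,s\xi_n)$, and primes refer to $\xi'$.

By exchangeability, $K$ fixed neurons converge to independent copies of $x$. Mixed moments of the bounded variables $\langle x_ix_j\rangle$ and $\langle x_i\xi_n\rangle$ involve finitely many input sequences, so they converge as well. The limiting matrix $A+B$ is almost surely invertible (Appendix F), and $0\le M\le K$. Hence $\mathcal M$ exists and equals $\mathbf E[M]$ for $K$ independent copies of $x$. The same argument shows that $\mathcal M$ is continuous in $g>0$.

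Write $\xi_n=\rho_n\sigma_n$, with amplitude $\rho_n=|\xi_n|$ and sign $\sigma_n$. The variances $v_n$ depend only on the amplitudes. For two inputs with equal amplitudes, put $\tau_n=\sigma_n\sigma_n'$ and $R_n=\Phi_n/v_n$. Since $f$ is odd, Eq. (10) becomes

$$R_{n-1}=\sum_{k\ge0}\pi_{n,k}\,\tau_n^{k+1}R_n^k,\qquad\pi_{n,k}=\frac{v_n^kf_{v_n}^{(k)}(s\rho_n)^2}{k!\,F(v_n,s\rho_n)}.\tag{11}$$

The normalized kernel of $x$ itself is $R_{-1}$.

Each $\pi_n$ is a probability distribution. Consider a branching process with $Y_0=1$ in which generation $n$, of size $Y_n$, is produced with offspring law $\pi_n$. Iterating Eq. (11) gives

$$R_0=\mathrm E_Y\Big[R_n^{Y_n}\prod_{j=1}^n\tau_j^{Y_{j-1}+Y_j}\Big].\tag{12}$$

In Eqs. (13)–(19) and Appendices A–E, we assume $g^2\ge1-s^{1/2}$, so that $cs^2\le p\le Cs^{1/2}$. Put $L=\lfloor s^{-3}/4\rfloor$. Outside a negligible set of amplitudes, the following hold for $0\le n\le3L$ (Appendix A):

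$$\begin{gathered}\frac{v_n}Q,\quad\frac{\pi_{n,0}}{p(1-q)\rho_n^2},\quad\frac{\pi_{n,\ge2}}q\quad\text{are all }1+O_\prec(\sqrt p),\\ \pi_{n,3}\ge cq,\qquad\pi_{n,\mathrm{even}}\le Cp\rho_n^2.\end{gathered}\tag{13}$$

For small $Q$, an individual thus dies at rate $p$ and splits into three at rate $q$. By Eq. (6), this process is critical at the edge of chaos.

Two estimates follow from this representation. First, the linear memory $\beta_n=\mathbf E\langle x\xi_n\rangle^2$ satisfies (Appendix B)

$$\beta_n\le Cs^2e^{-(1-o(1))\delta n}+\beta_n',\qquad\sum_n\beta_n'\text{ negligible}.\tag{14}$$

The same holds with $h$ in place of $x$. Second, the nonlinear part acts as noise that no readout can cancel. For every fixed integer $d\ge1$ there is $c_d>0$ such that (Appendix C)

$$\mathbf P\big[\lambda_{\min}(B)<c_dQ(q/\delta)^d\big]\prec K^2p^{2d+1}.\tag{15}$$

These estimates give two bounds on the capacity (Appendix D). For a fixed $d$ depending on $D$,

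$$\mathcal M\le\frac{1+o(1)}\delta\Big[\log_+\big(Kp(\delta/q)^d\big)+C\Big].\tag{16}$$

If $g^2\ge1-s$ and $K\le s^{-7/5}$, then also

$$K-\mathcal M\ge cK\min\big\{1,(q/\delta)e^{K\delta/4}\big\}.\tag{17}$$

When $K$ is comparable to the memory time $1/\delta$, the capacity can be calculated. Suppose that $K\delta\asymp1$, $q=O(p)$, and $p=O(s^{1+\eta})$ for a fixed $\eta>0$. Then (Appendix E)

$$K-\mathcal M\sim\frac q{p\delta}(e^\mu-1),\qquad\text{where}\quad\mu+\frac qp(e^\mu-1)=K\delta.\tag{18}$$

In particular, $\mathcal M\sim\mu/\delta$. Linearizing in $\mu$ gives $Kp/\delta$, which is the prediction of [9] to leading order.

If instead $K\delta\to\infty$ and $q=O(p)$, then (Appendix E)

$$\mathcal M\ge(1-o(1))\,\delta^{-1}\log(K\delta).\tag{19}$$

Finally, we need two estimates for gains below one (Appendix F). The first is

$$\mathcal M\prec s^{-1}\qquad\text{for }0<g^2\le1-s.\tag{20}$$

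The second holds for fixed $0<\eta\le1/2$:

$$K-\mathcal M\prec Ks^{1+3\eta}\qquad\text{for }g^2=1-s^{1-\eta},\quad K\le s^{-1+\eta}.\tag{21}$$

### C. Optimal Gain

Let $\psi(\mu)=\mu/(1-e^{-\mu})$, and let $\mu_0\approx3.921$ solve $\psi(\mu_0)=4$. For $\mu>\mu_0$, define

$$\Theta=\Big(\frac{2\psi(\mu)-8}{2\psi(\mu)+1}\Big)^{1/3},\qquad m=\frac\mu{\Delta(\Theta)},\qquad\kappa=m+\frac{\Theta^3(e^\mu-1)}{2\Delta(\Theta)}.\tag{22}$$

As $\mu$ increases, $\Theta$ increases from $0$ to $1$, and $\Delta(\Theta)$ decreases from $\infty$ to $1$. Hence $\kappa$ increases from $0$ to $\infty$, and Eq. (22) defines increasing functions $\Theta(\kappa)$ and $m(\kappa)$. We have $\Theta\sim2\kappa/(3\mu_0)$ and $m\sim\kappa$ as $\kappa\to0$. We have $1-\Theta\sim3/(2\log\kappa)$ and $m\sim\log\kappa$ as $\kappa\to\infty$.

**Theorem.** *Consider the model of Sec. II A with $N\to\infty$ first. Fix $\eta>0$ and let $s\to0$ subject to Eq. (2).*

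*(a) If $K\le s^{-1+\eta}$, then for small $s$ some gain below one has a larger capacity than every gain in $[1,G]$.*

*(b) If $K\ge s^{-1-\eta}$, then for small $s$ the maximum of $\mathcal M$ on $(0,G]$ is attained. Every maximizer satisfies*

$$g_{\rm opt}^2-1\sim\Theta(K\delta_*)\,\varepsilon_*,\qquad\mathcal M(g_{\rm opt})\sim m(K\delta_*)/\delta_*.\tag{23}$$

*Proof.* For (a), we may assume $\eta\le1/2$. If $g\ge1$, then $p\le Cs$ and $Q\ge cs$, so $q/\delta\ge cs$. Equation (17) gives $K-\mathcal M\ge cKs$, which exceeds the bound in Eq. (21).

For (b), put $\kappa=K\delta_*$. By passing to subsequences, we may assume that $\kappa$ converges in $[0,\infty]$. In each case below, we exhibit a gain with $\mathcal M\ge s^{-1-c}$. By Eq. (20) and continuity, a maximizer then exists, and all maximizers have $g^2>1-s$.

First, let $\kappa\to\kappa_0\in(0,\infty)$. If $\theta$ converges in $(0,\infty)$, Eqs. (8) and (18) show that $\delta_*\mathcal M$ converges to the solution $y$ of

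$$\kappa_0=y+H(\theta,y),\qquad H(\theta,y)=\frac{\theta^3\,(e^{\Delta(\theta)y}-1)}{2\Delta(\theta)}.\tag{24}$$

Equation (16) gives $\delta_*\mathcal M\le C(1+|\log\theta|)/(\theta^{-1}+\theta^2)$. Hence the maximizing $\theta$ stays in a compact subset of $(0,\infty)$. Now

$$\frac{\partial\log H}{\partial\log\theta}=3-\big[\psi(\Delta(\theta)y)-1\big]\frac{2(1-\theta^3)}{2+\theta^3}.$$

This expression is positive for $\theta\ge1$ and increases strictly from $-\infty$ to $3$ on $(0,1)$. For $y=m(\kappa_0)$, its zero is $\Theta(\kappa_0)$, and Eq. (24) holds there. Any other $\theta$ has a larger $H$ at this $y$, and therefore a smaller solution of Eq. (24). This proves Eq. (23).

Second, let $\kappa\to\infty$. At $\theta=1$, Eq. (19) gives $\delta_*\mathcal M\ge(1-o(1))\log\kappa$. For every gain with $g^2>1-s$, Eq. (16) gives

$$\delta_*\mathcal M\le(1+o(1))(\delta_*/\delta)\log\kappa+C.$$

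A maximizer must thus have $\delta\le(1+o(1))\delta_*$. Since $\Delta$ has its unique minimum $1$ at $\theta=1$, we obtain $\theta\to1$ and $\delta_*\mathcal M\sim\log\kappa$.

Third, let $\kappa\to0$, that is, $s^4K^3\to0$. For gains with $Kp\to k\in(0,\infty)$, we have $q/p\sim b^2s^4K^3/(6k^3)\to0$. Equation (18) gives

$$K-\mathcal M\sim\frac{b^2s^4K^4}6\,\frac{e^k-1}{k^4},\tag{25}$$

and the last factor has its unique minimum at $k=\mu_0$. A maximizer therefore has $K-\mathcal M\le Cs^4K^4=o(K)$. By Eq. (17), it satisfies $(q/\delta)e^{K\delta/4}\le Cs^4K^3$. This forces $q=o(p)$ and then $e^{Kp/4}\le C(Kp)^3$, so $Kp\asymp1$. Equation (25) now gives $Kp\to\mu_0$. Hence $\theta=2\kappa/(3Kp)\sim\Theta(\kappa)$.

In all three cases $s\ll Q\ll1$, so $g^2-1\sim\theta\varepsilon_*$. ∎

Part (b) also holds for the network memory capacity of [9], which omits the term $n=0$ from Eq. (9). This term is at most one, and both scales used in the proof, $1/\delta_*$ and $s^4K^4$, diverge.

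## III. Discussion

The optimum balances two effects of the gain. Moving toward the edge lengthens the memory time $1/\delta$. It also raises the ratio $q/p$ of nonlinear to linear variance, and averaging this variance away uses up readout neurons. At the edge, the memory time is stationary to leading order while $q/p$ is still growing. This is why the optimum in part (b) is strictly before the edge whenever $Ks^{4/3}$ is bounded.

The limiting curve approaches the edge slowly:

| Relative position $\Theta$ | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|
| Scaled readout size $K\delta_*$ | 1.6 | 7.6 | $2.9\times10^2$ | $3.6\times10^6$ |

For the error function and $s^2=0.01$, Eq. (7) gives $\varepsilon_*\approx0.36$, compared with $g_*^2-1\approx0.39$ in [9]. Extrapolating Eq. (23) to this input strength puts the optimum in the middle of the window at $K\approx120$. The conclusion of Haruna and Nakajima thus extends to large correlated readouts. For these it holds for the total capacity, with no need to subtract the direct memory.

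Our analysis has several limits. The estimates are uniform in $T\ge s^{-3}$, but $N\to\infty$ is taken first. They do not cover readouts of size proportional to $N$, or infinite times at fixed $N$. The crossover $K=s^{-1+o(1)}$ between parts (a) and (b) is not treated. When $Ks^{4/3}\to\infty$, Eq. (23) does not decide on which side of the edge the optimum lies. Resolving these cases is left as future work.

## Appendix A: Derivation of Eqs. (5), (6), and (13)

In the appendices we use Bernstein's inequality and Gaussian concentration [18] without further comment. We also put $\Lambda=\lceil\ell^2/\delta\rceil$, which is less than $L$.

For $0\le v\le G^2+1$, we have $f_v'(0)\ge c$ and $F(v,0)\asymp v$. Also $f_v'''(0)\le-c$, because it equals $\mathrm E[Zf''(\sqrt vZ)]/\sqrt v<0$ for $v>0$ and $-b$ at $v=0$. Taylor's formula applied to Mehler's series gives

$$\sum_{k\ge2}\frac{v^kf_v^{(k)}(a)^2}{k!}=\frac{v^2f_v''(a)^2}2+v^3J(v,a),\tag{A1}$$

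$$J(v,a)=\frac12\int_0^1(1-t)^2\,\mathrm E\big[f'''(a+\sqrt vZ)f'''(a+\sqrt vZ_t)\big]dt,$$

where $Z,Z_t$ are standard Gaussians with correlation $t$. The function $J$ is Lipschitz in $(\sqrt v,a)$, with $J(v,0)\ge f_v'''(0)^2/6\ge c$ and $J(0,0)=b^2/6$. Since $q=Q^3J(Q,0)/F(Q,0)$ and $F(Q,0)=Q-bQ^2+o(Q^2)$, Eq. (5) and the bounds preceding it follow, for all $g\le G$.

To control $v_n$, put $\hat v=Q-s^2$ and $\Psi(v)=g^2F(v+s^2,0)$. The monotonicity of $F(v,0)$ and of $F(v,0)/v$ gives

$$|\Psi(v)-\hat v|\le(1-p)|v-\hat v|\qquad(v\ge0).$$

Given $v_n$, the variable $v_{n-1}-\Psi(v_n)$ is centered. It is bounded by $Cs^2(1+\xi_n^2)$, because $|F(v,a)-F(v,0)|\le Ca^2$. Hence, for $|t|\le c/s^2$,

$$\langle\cosh t(v_{n-1}-\hat v)\rangle\le e^{Ct^2s^4}\langle\cosh t(1-p)(v_n-\hat v)\rangle.$$

Iterate this $L$ times with $t=1/(Q\sqrt p)$. Since $(1-p)^L$ is negligible, we get $\langle\cosh t(v_n-\hat v)\rangle\le C$ for $n\le3L$.

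Consequently, outside a negligible set,

$$|v_n-Q|\le\ell^2Q\sqrt p,\qquad\rho_n\le\ell,\qquad\Big|\sum_{j\in I}(\rho_j^2-1)\Big|\le\ell^2\sqrt{|I|}\tag{A2}$$

for all $n\le3L$ and all intervals $I\subset[0,3L]$. We call such amplitudes *typical*.

We have $f_v(a)=af_v'(0)(1+O(a^2))$ and $|f_v''(a)|\le C|a|$. Inserting Eqs. (A1) and (A2) into Eq. (11) then gives Eq. (13), except for its last bound. That bound follows from

$$\sum_{k\ \rm even}\frac{v^kf_v^{(k)}(a)^2}{k!}=\frac14\mathrm E\big[f(\sqrt vZ+a)-f(\sqrt vZ-a)\big]^2\le a^2.$$

Since $p\sqrt{|I|}\le\sqrt p\,(1+p|I|)$, we also obtain

$$\begin{aligned}\sum_{j\in I}\pi_{j,0}&=(1+o(1))\,p(1-q)|I|+o(1),\\ \sum_{j\in I}(1-\pi_{j,1})&=(1+o(1))\,\delta|I|+o(1).\end{aligned}\tag{A3}$$

The large-$N$ Lyapunov exponent is half the mean logarithm of the growth factor [7,8]

$$g^2\,\mathrm Ef'(s\xi_n+\sqrt{v_n}Z)^2=\frac{v_{n-1}}{v_n}\sum_kk\pi_{n,k}.$$

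We take the mean over $1\le n\le L$ for typical amplitudes. The ratios of variances telescope. If $Q\to0$, then $\pi_{n,2}=o(q)$, and $\sum_{k\ge4}k\pi_{n,k}\le CQ^3=o(q)$ because $f''''$ is bounded. Thus $\sum_kk\pi_{n,k}=1-\pi_{n,0}+2q+o(q)$, and Eq. (A3) gives Eq. (6).

## Appendix B: Derivation of Eq. (14)

Fix typical amplitudes, and let the $\tau_j$ be independent uniform signs. Start Eq. (11) at a lag $n_0\le3L$ from any value in $[-1,1]$. We first show that, outside a negligible set of signs,

$$|R_n|\prec\sqrt p\qquad(-1\le n\le n_0-L).\tag{B1}$$

Write $e_n=\pi_{n,\rm even}$. In Eq. (11), the terms with odd $k$ do not involve $\tau_n$ and total at most $(1-e_n)|R_n|$ in absolute value. The terms with even $k$ total $\tau_n$ times a number in $[0,e_n]$. Hence

$$\mathrm E_\tau\cosh(tR_{n-1})\le e^{t^2e_n^2/2}\,\mathrm E_\tau\cosh\big(t(1-e_n)R_n\big).$$

On iteration, the weights $e_j\prod_{n<i<j}(1-e_i)$ have sum at most one, so their squares sum to at most $Cp\ell^2$. The weight of the initial value is negligible by Eq. (A3). Thus $\mathrm E_\tau\cosh(tR_n)\le e^{Ct^2p\ell^2}$, which proves Eq. (B1).

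The function $R_{-1}$ is a multilinear polynomial in $\tau$ with nonnegative coefficients of sum one. Let $\hat R(n)$ be the coefficient of $\tau_n$. The Cauchy–Schwarz inequality over amplitudes gives

$$\beta_n\le\langle F(v_0,s\rho_0)\hat R(n)\rangle.$$

Atypical amplitudes contribute a negligible amount to the sum over $n$. For typical ones, $F(v_0,s\rho_0)\le CQ$.

Let $n\le2L$. Flipping $\tau_n$ changes $R_{n-1}$ by at most $2e_n$. Outside a negligible set, Eq. (B1) holds before and after the flip. Each subsequent step $j$ then multiplies the difference by at most $\pi_{j,1}+o(\pi_{j,\ge2})$. By Eq. (A3),

$$\hat R(n)\le Cp\rho_n^2e^{-(1-o(1))\delta n}+\text{negligible}.$$

For the remaining lags, let $R^\pm$ be the solutions started from $R_{2L}=\pm1$. Setting $\tau_j=1$ for all $j>2L$ shows that $\sum_{n>2L}\hat R(n)\le\mathrm E_\tau R^+_{-1}$. By the symmetry $(R,\tau)\to(-R,-\tau)$, the right side equals $\frac12\mathrm E_\tau(R^+_{-1}-R^-_{-1})$. Both solutions obey Eq. (B1) during the last $L$ steps, so the same contraction makes this difference negligible.

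This proves Eq. (14). For $h$, replace $R_{-1}$ by $R_0$ and $F(v_0,s\rho_0)$ by $v_0$.

## Appendix C: Derivation of Eq. (15)

We may assume $K^2p^{2d+1}\le1$. Fix typical amplitudes. Until the last paragraph, inner products are averages over signs only.

For $n=\lfloor1/p\rfloor$, we claim that

$$\mathrm P(Y_n\ge2d+1)\ge c(q/\delta)^d.\tag{C1}$$

By Eq. (A3), the line of first children of any individual reaches generation $n$ with probability at least $c$. Condition on this event for the root. Its line has three children at independent steps, each with probability at least $cq$. This happens at least $d$ times with probability at least $c\min(1,qn)^d$. The $2d$ siblings born on the first $d$ occasions independently have descendants in generation $n$, each with probability at least $c$. This proves Eq. (C1).

Split Eq. (12) according to whether $Y_n\ge2d+1$. Both parts are positive semidefinite kernels by the Schur product theorem. We can therefore write the field of neuron $i$ as $h_i=h_i'+h_i''$, with independent Gaussian terms. The term $h_i''$ has constant variance $\omega^2\ge cQ(q/\delta)^d$ and covariance bounded by $\omega^2|R_n|^{2d+1}$. By Eq. (B1), its covariance operator has Hilbert–Schmidt norm at most $\omega^2\chi$, where $\chi\prec p^{d+1/2}$.

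The covariance of $h_i'$ is dominated by that of $h_i$, which has bounded trace and operator norm $O_\prec(\sqrt p)$. Hence all $\|h_i'\|\le C$ outside a negligible event. Condition on such $h_1',\dots,h_K'$. Let $\bar x_i$ and $U_i$ be the conditional mean and covariance of $x_i$. Then

$$\|U_i\|_{\rm HS}\le\omega^2\chi,\qquad\operatorname{tr}U_i\ge c\omega^2.$$

The first bound holds because $|\operatorname{Cov}(f(X),f(X'))|\le|\operatorname{Cov}(X,X')|$ for jointly Gaussian variables. The second holds because $\operatorname{Var}f(a+\omega Z)\ge\omega^2f_{\omega^2}'(a)^2$, and $|h_i'+s\xi_0|\le C$ for at least half of the sign sequences.

Let $y_i$ be the component of $x_i$ orthogonal to $\bar x_1,\dots,\bar x_K$ and $\sigma_0,\dots,\sigma_\Lambda$. The $y_i$ are conditionally independent and centered, and

$$\mathbf E\|y_i\|^2\ge c\omega^2-\sqrt{K+\Lambda+1}\,\omega^2\chi\ge c'\omega^2.$$

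The norm $\|y_i\|$ is a $1$-Lipschitz function of $h_i''$, whose covariance has operator norm at most $\omega^2\chi$. Thus all $\|y_i\|^2\ge c\omega^2$ outside a negligible event. Moreover,

$$\sum_{i\ne j}\mathbf E\langle y_iy_j\rangle^2\le K^2\omega^4\chi^2.$$

Except with probability $O_\prec(K^2p^{2d+1})$, the Gram matrix of the $y_i$ is therefore at least $c\omega^2I$. In that case, for all $\mathbf a\in\mathbb R^K$,

$$\operatorname{dist}^2\Big(\sum_ia_ix_i,\ \operatorname{span}(\xi_0,\dots,\xi_\Lambda)\Big)\ge cQ(q/\delta)^d|\mathbf a|^2.\tag{C2}$$

By Fubini's theorem and Markov's inequality, Eq. (C2) holds for at least half of the amplitudes, except on a set of networks of probability $O_\prec(K^2p^{2d+1})$. Averaging over amplitudes gives Eq. (C2) for the full input average, with $c/2$ in place of $c$. Its left side is then the quadratic form of $B+A_{>\Lambda}$, where $A_{>\Lambda}$ is the part of $A$ from lags $n>\Lambda$. By Eq. (14), $\mathbf E\operatorname{tr}A_{>\Lambda}$ is negligible. Since $Q(q/\delta)^d\ge s^C$, Eq. (15) follows.

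## Appendix D: Derivation of Eqs. (16) and (17)

Choose $d$ so large that the probability in Eq. (15) is $o(1/K)$. We have

$$\|P\xi_n\|^2\le\min\Big\{1,\ \lambda_{\min}(B)^{-1}\sum_i\langle x_i\xi_n\rangle^2\Big\}.$$

Jensen's inequality and Eq. (14) give

$$\mathcal M\le\sum_{n\ge0}\min\big\{1,\ CKp(\delta/q)^de^{-(1-o(1))\delta n}\big\}+o(1),$$

which implies Eq. (16).

Under the assumptions of Eq. (17), $K^2p^3\le Cs^{1/5}$. By Eq. (15) with $d=1$, we have $B\succeq\gamma I$ with probability $1-o(1)$, where $\gamma=cQq/\delta$. On this event,

$$K-M\ge\operatorname{tr}\gamma(A+\gamma I)^{-1}.$$

Put $n=\lfloor K/2\rfloor$. The lags below $n$ contribute a matrix of rank at most $n$ to $A$. Hence the $K-n$ smallest eigenvalues of $A$ sum to at most $\operatorname{tr}A_{\ge n}$. By Eq. (14), this trace is at most $CK(Qe^{-K\delta/4}+\gamma)$ with probability at least $1/2$. When both events occur, convexity gives

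$$K-M\ge\frac{cK\gamma}{\gamma+Qe^{-K\delta/4}}.$$

This proves Eq. (17).

## Appendix E: Derivation of Eqs. (18) and (19)

We first assume only $q=O(p)$, so that $Q\to0$ and $\delta\asymp p$. Iterating the term $k=1$ in Eq. (10) gives the decomposition

$$h_i=\sum_{n\ge1}\zeta_{i,n}\alpha_n\sigma_n+y_i,\qquad\alpha_n=g^nf_{v_n}(s\rho_n)\prod_{j=1}^{n-1}f'_{v_j}(s\rho_j).\tag{E1}$$

The $\zeta_{i,n}$ are independent standard Gaussians. The $y_i$ are Gaussian processes, independent of them and of one another, whose covariance $V$ collects the terms with $k\ge2$.

Put $S_n=\prod_{j=1}^n\pi_{j,1}$. On equal amplitudes,

$$\alpha_n^2=v_0S_{n-1}\pi_{n,0},\qquad V=v_0\sum_{n\ge1}S_{n-1}\sum_{k\ge2}\pi_{n,k}\tau_n^{k+1}R_n^k.$$

For typical amplitudes and $n\le\Lambda$, Eqs. (13) and (A2) give $S_n=e^{-\delta n}(1+O_\prec(\sqrt p))$. The terms with $n>\Lambda$ have total variance $v_0S_\Lambda$, which is negligible. With $\omega^2=Qq/\delta$, and using Eq. (B1), we obtain

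$$\alpha_n=s\rho_ne^{-\delta n/2}\big(1+O_\prec(\sqrt p)\big),\qquad\operatorname{tr}V\sim\omega^2,\qquad\|V\|_{\rm HS}\prec\omega^2p.\tag{E2}$$

The last bound passes from fixed amplitudes to the full input space by Minkowski's inequality, since $\|V\|_{\rm HS}^2=\mathbf E\langle y_1y_2\rangle^2$.

Let $\Pi$ project onto the orthogonal complement of all the $\xi_n$, so that $K-M=\|\Pi P\|_{\rm HS}^2$. Suppose that vectors $x_1^0,\dots,x_K^0$ have Gram matrix at least $cQI$, and let $P^0$ project onto their span. Then

$$\|P-P^0\|_{\rm HS}^2=2\|(1-P)P^0\|_{\rm HS}^2\le\frac CQ\sum_i\|x_i-x_i^0\|^2.\tag{E3}$$

Now impose the assumptions of Eq. (18), and take

$$x_i^0=s\sum_{n=1}^\Lambda e^{-\delta n/2}\zeta_{i,n}\xi_n+\Pi y_i.$$

We have $\mathbf E\|x_i-h_i\|^2\le C(Q^3+s^2)\le CQp$. By Eq. (14) for $h$, the quantity $\mathbf E\|(1-\Pi)y_i\|^2$ is at most $\sqrt{\Lambda+1}\,\|V\|_{\rm HS}$ plus a negligible term. Thus Eq. (E2) gives

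$$\mathbf E\|x_i-x_i^0\|^2\prec Qp+\omega^2\sqrt p.$$

Since $Qp/\omega^2\asymp(p/s)^4=O(s^{4\eta})$, the left side is $o(\omega^2)$.

The linear Gram matrix of the $x_i^0$ is

$$A^0=\sum_{n=1}^\Lambda a_n\zeta_n\zeta_n^{\rm T},\qquad a_n=s^2e^{-\delta n},\qquad\zeta_n=(\zeta_{i,n})_{i\le K}.$$

The least singular value of an $n_1\times K$ standard Gaussian matrix is at least $\sqrt{n_1}-\sqrt K-t$, except with probability $2e^{-t^2/2}$ [18, Corollary 5.35]. Take $n_1=4K+\lceil1/\delta\rceil$ and $t=\sqrt{n_1}/4$. Outside a negligible event, $A^0\succeq cQI$, and the same holds with any one term removed. Hence Eq. (E3) gives

$$\Big|\sqrt{K-\mathcal M}-\sqrt{\mathbf E[K-M^0]}\Big|=o\big(\sqrt{K\omega^2/Q}\big),\tag{E4}$$

where $M^0$ is the capacity of the $x_i^0$.

Their nonlinear Gram matrix $B^0$ has mean $(1+o(1))\omega^2I$, and

$$\mathbf E\|B^0-\mathbf EB^0\|_{\rm HS}^2\le K(K+1)\|V\|_{\rm HS}^2.$$

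Since $\sqrt Kp=O(\sqrt p)$, the trace norm satisfies $\mathbf E\|B^0-\omega^2I\|_1=o(K\omega^2)$. Write $M^0=\operatorname{tr}(I+(A^0)^{-1/2}B^0(A^0)^{-1/2})^{-1}$. Replacing $B^0$ by $\omega^2I$ changes this by at most $\|B^0-\omega^2I\|_1/\lambda_{\min}(A^0)$. Therefore

$$\mathbf E[K-M^0]=\omega^2\mathbf E\phi+o(K\omega^2/Q),\qquad\phi=\operatorname{tr}(A^0+\omega^2I)^{-1}.\tag{E5}$$

We evaluate $\phi$ by the usual resolvent argument for sample covariance matrices [19]. The Sherman–Morrison formula gives

$$K-\omega^2\phi=\sum_n\frac{a_n\phi_n}{1+a_n\phi_n},\qquad\phi_n=\zeta_n^{\rm T}\big(A^0-a_n\zeta_n\zeta_n^{\rm T}+\omega^2I\big)^{-1}\zeta_n.$$

The inverse in $\phi_n$ is independent of $\zeta_n$. Outside a negligible event, it has norm at most $C/Q$ and trace $\phi+O(1/Q)$, and $|\phi_n-\phi|\prec\sqrt K/Q$ for all $n$. Replacing $\phi_n$ by $\phi$ thus changes the sum by $o(1/\delta)$. Since $s^2\phi\le C$, comparison with an integral gives

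$$K\delta=\frac qp\,s^2\phi+\log(1+s^2\phi)+o(1).$$

Hence $s^2\phi=e^\mu-1+o(1)$. On the exceptional event, we use $\omega^2\phi\le K$. Since $K\omega^2/Q\asymp\omega^2/s^2=q/(p\delta)$ and $\mu\asymp1$, Eqs. (E4) and (E5) yield Eq. (18).

For Eq. (19), let $1\le n\le\delta^{-1}\log(Kp)$, and use the readout $z_n=K^{-1}\sum_i\zeta_{i,n}x_i$. Gaussian integration by parts gives $\mathbf Ez_n=\alpha_n\sigma_nf_{v_0}'(s\xi_0)$. By Eq. (E2), this equals $se^{-\delta n/2}(\xi_n+o(1))$, where the error is measured in norm. Also,

$$\mathbf E\|z_n-\mathbf Ez_n\|^2\le K^{-1}\mathbf E\big[\zeta_{1,n}^2\|x_1\|^2\big]\le CQ/K.$$

Thus $1-\mathbf E\|P\xi_n\|^2\le o(1)+Ce^{\delta n}/(Kp)$, uniformly in $n$. Summing over $n$ gives Eq. (19).

## Appendix F: Derivation of Eqs. (20) and (21)

We first prove invertibility for every $g>0$. Equation (11) gives the kernel inequalities $R_{j-1}\succeq\pi_{j,1}R_j+\pi_{j,2}\tau_jR_j^2$ and $R_j\succeq\pi_{j+1,0}\tau_{j+1}$. Put $\nu=1+\lceil\log_2K\rceil$ and $\gamma_j=\min(\pi_{j,1},\pi_{j,2}\pi_{j+1,0})$. By the Schur product theorem,

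$$R_0\succeq R_\nu\prod_{j=1}^\nu\gamma_j(1+\tau_j\tau_{j+1}).\tag{F1}$$

The $\gamma_j$ are almost surely positive. Indeed, for $a,v>0$ and the $N(0,v)$ density $\varphi_v$,

$$f_v''(a)=\int_0^\infty f''(y)\,[\varphi_v(a-y)-\varphi_v(a+y)]\,dy<0.$$

Apply $K$ fixed distinct patterns of sign changes at lags $1,\dots,\nu$ to an input $\xi$. On the resulting $K$ inputs, the right side of Eq. (F1) is $2^\nu\prod_j\gamma_j$ times the identity. Their fields thus contain independent Gaussian terms of variance $\omega^2=v_0\prod_j\gamma_j$. Consequently, the $K\times K$ matrix $X$ of responses to these inputs has a density. Since $A+B=\langle XX^{\rm T}\rangle/K$, this matrix is almost surely invertible.

Now let $g^2\le1-s$. Since $F(v,a)\le v+a^2$, we have $\langle v_0\rangle\le s$. With probability $1-o(1)$, the input satisfies $v_0\le\sqrt s$ and $s\le\rho_j\le\ell$ for $j\le\nu+1$. For such inputs, $v_j\ge cg^2s^4$ for $j\le\nu$, and $|f''_{v_j}(s\rho_j)|\ge cs^2$. Hence $\omega^2\ge(gs)^{C\ell}$.

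Outside a negligible event, all arguments of $f$ in $X$ lie in $[-1,1]$, where $f'\ge c$. A unit normal to $K-1$ rows of $X$ has a coordinate of size at least $K^{-1/2}$. Condition on everything except the independent Gaussian term in that coordinate of the remaining row. The probability that this row is within distance $t$ of the span of the others is then at most $Ct\sqrt K/\omega$, up to a negligible term.

The least singular value of $X$ is at least $K^{-1/2}$ times the least of these distances. Taking $t=\omega sK^{-3}$ shows that it exceeds $\omega sK^{-4}$, except with probability $O(s/K)$. By Fubini's theorem and Markov's inequality,

$$\mathbf P\big[\lambda_{\min}(A+B)<(gs)^{C\ell}\big]=O(s/K).$$

Since $f$ is $1$-Lipschitz, two inputs that agree at all lags below $n$ have $\mathbf E(x-x')^2\le4g^{2n}$. Resampling the older inputs gives $\sum_{j\ge n}\beta_j\le2g^{2n}$. Thus

$$\mathcal M\le n+2Kg^{2n}(gs)^{-C\ell}+O(s).$$

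We have $g^{2n}\le g^ne^{-sn/2}$. Choosing $n=\lceil C'\ell^2/s\rceil$ with $C'$ large proves Eq. (20).

Under the assumptions of Eq. (21), we have $p\asymp s^{1-\eta}$, $q=o(p)$, and $K\delta=O(1)$. By Eq. (A2), both $f'_{v_j}(s\rho_j)$ and $f_{v_n}(s\rho_n)/(s\rho_n)$ equal $f_Q'(0)(1+O_\prec(Q\sqrt p))$. Equation (E1) therefore gives

$$\alpha_n=s\rho_nr^{n/2}\big(1+O_\prec(Q/\sqrt p)\big)\qquad(n\le\Lambda).$$

Take $x_i^0=s\xi_0+s\sum_{n=1}^\Lambda r^{n/2}\zeta_{i,n}\xi_n$. Using $\operatorname{tr}V\asymp Q^3/p$, we get $\mathbf E\|x_i-x_i^0\|^2\prec Q^3/p$. As in Appendix E, the Gram matrix of the $x_i^0$ is at least $cQI$ outside a negligible event. These vectors are linear in the inputs, so $\Pi P^0=0$. Equation (E3) gives $K-\mathcal M\prec KQ^2/p\asymp Ks^{1+3\eta}$, which is Eq. (21).
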